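# On the Robustness Conditions for Ensemble Models: A Short Proof and Beyond

Claude

*Autonomous unpublished manuscript*

## Abstract

Small input perturbations can change the prediction of a neural network, and ensembles are a natural defense. Yang et al. (2022) showed that an ensemble of smooth models is robust when its combined gradient is small relative to its combined confidence margin. They also proved a converse, up to a curvature term. We give a short, self-contained proof of their theorem for both of their protocols, with the same constants and no added assumption. For the Weighted Ensemble, each direction follows by integrating one linear bound on a slope. This streamlines a classical estimate, and the saving is modest. For the Max-Margin Ensemble the saving is larger: two one-line inequalities replace an intermediate theorem and two lemmas proved by case analysis. Adding one separating hyperplane extends the max-margin conditions from two base models to any number, which Yang et al. left open.

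## 1 Introduction

Neural networks can be misled by perturbations too small for a person to notice (Szegedy et al., 2014). A *certified* defense answers this threat with a proof that the prediction is constant on a ball around the input.

For ensembles of smooth models, Yang et al. (2022) tied this guarantee to the gradients and confidence margins of the base models at the clean input. Their main result consists of a sufficient condition and a necessary condition that differ only in the sign of a curvature term. It is stated for the Weighted Ensemble (WE) in their Theorem 1, and for the two-model Max-Margin Ensemble (MME) in their Theorem 3. Their proof first characterizes robustness for each protocol, and then bounds minima over the ball by Taylor expansion. This raises two questions: *How much of this argument is needed? Is the restriction to two base models essential?*

We answer them using two observations. First, at distance $s$ from the input, the slope of a margin differs from its initial value by at most a constant times $s$. Averaging over $s\in[0,r]$ gives both conditions. Second, the margin of a base model for the true class equals its top-two gap when the model is right, and is at most minus that gap when it is wrong. Since MME selects the largest gap, the relevant sums of margins have the required signs.

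**Technical Contributions.**

- We prove the WE conditions directly from the definitions and the fundamental theorem of calculus.
- We obtain the MME conditions from the same computation and two one-line inequalities. Both proofs cover ties and the case of equality.
- We prove sufficient and necessary conditions for MME with any number of base models. The curvature term does not grow with that number.

**Related work.** Theorems 1 and 2 below are due to Yang et al. (2022). So is the idea of testing MME by the sign of a sum of two margins (their Theorem 4), of which we give a shorter derivation. Other certificates for weighted ensembles appear in Zhang et al. (2019) and Petrov et al. (2023).

For single models, Hein and Andriushchenko (2017) certify robustness by integrating the gradient along a segment. Moosavi-Dezfooli et al. (2019) and Singla and Feizi (2020) bring in curvature. The closest later work is Entesari et al. (2024), who derive certified and attack radii by optimizing the quadratic bound of the descent lemma (Nesterov, 2004, Lemma 1.2.3). They also note that gradients need only be compared with the gradient at the clean input, as we do.

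Bounding the gradient of a nonnegative function by stepping against it is classical (see Glaeser, 1963). The separation argument behind Section 3 is the standard one for convex theorems of the alternative (Fan et al., 1957).

## 2 Characterizing Ensemble Robustness by Slopes

This section fixes the setting, states the conditions, and compares our proof with earlier ones.

### 2.1 Preliminaries

**Notations.** There are $C\ge2$ classes and $N$ base models. Model $j$ is a map $f_j$ from $\mathbb R^d$ to the probability simplex in $\mathbb R^C$. Its top class is $F_j(x)$ and its runner-up is $F_j^{(2)}(x)$. Its *margins* and its *gap* are

$$
f_j^{y/z}(x):=f_j(x)_y-f_j(x)_z,\qquad \gamma_j(x):=f_j(x)_{F_j(x)}-f_j(x)_{F_j^{(2)}(x)}\ge0 .
$$

Each $\arg\max$ is resolved by an arbitrary fixed rule applied to the set of maximizers. Unmarked norms are Euclidean. We fix an input $x_0$ with label $y_0$, a radius $r>0$, and the open ball $U:=\{x:\|x-x_0\|<r\}$.

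**Definition 1** ($r$-Robustness). A classifier is *$r$-robust* at $x_0$ if it is constant on $U$.

**Definition 2** (Ensemble Protocols). For weights $w_1,\dots,w_N\ge0$, set

$$
\mathcal M_{\rm WE}(x):=\arg\max_y\sum_j w_jf_j(x)_y .
$$

MME follows a model with the largest gap:

$$
\mathcal M_{\rm MME}(x):=F_c(x),\qquad c=\arg\max_j\gamma_j(x).
$$

**Definition 3** ($\beta$-Smoothness). A model is *$\beta$-smooth* if each of its coordinates is differentiable with a $\beta$-Lipschitz gradient.

### 2.2 Robustness Conditions for WE and MME

Given weights $w$ and a list $\mathbf y=(y_1,\dots,y_N)$ of labels different from $y_0$, define the *combined margin*

$$
h_{w,\mathbf y}:=\sum_{j=1}^N w_jf_j^{y_0/y_j}.
$$

All the results concern two inequalities for a combined margin $h=h_{w,\mathbf y}$:

$$
\|\nabla h(x_0)\|\le \frac1r\,h(x_0)-\beta r\|w\|_1, \tag{S}
$$

$$
\|\nabla h(x_0)\|\le \frac1r\,h(x_0)+\beta r\|w\|_1. \tag{N}
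$$

**Theorem 1** (Conditions for WE; Yang et al., 2022, Theorem 1). *Let the base models be $\beta$-smooth, with $\mathcal M_{\rm WE}(x_0)=y_0$. Consider the combined margins $\sum_jw_jf_j^{y_0/y}$ for $y\ne y_0$.*

- *(Sufficient Condition) If they all satisfy (S), then $\mathcal M_{\rm WE}$ is $r$-robust at $x_0$.*
- *(Necessary Condition) If $\mathcal M_{\rm WE}$ is $r$-robust at $x_0$, then they all satisfy (N).*

The proof is in Appendix A.1. Put $g=\nabla h(x_0)$ and $B=\beta\|w\|_1$. At distance $s$ from $x_0$, the margin $h$ falls at rate at most $\|g\|+2Bs$ in every direction. In the direction $-g$, it falls at rate at least $\|g\|-2Bs$. These rates average to $\|g\|\pm Br$ over $[0,r]$. The two conditions compare these averages with $h(x_0)/r$, the rate that exhausts the margin at distance $r$.

For MME, we say that the *top-two assumption* holds if $y_0\in\{F_j(x),F_j^{(2)}(x)\}$ for all $j$ and all $x\in U$. Yang et al. impose it on the closed ball for their necessary condition.

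**Theorem 2** (Conditions for MME; Yang et al., 2022, Theorem 3). *Let $N=2$ and let both models be $\beta$-smooth, with $\mathcal M_{\rm MME}(x_0)=y_0$. Consider the combined margins $f_1^{y_0/y_1}+f_2^{y_0/y_2}$ for $y_1,y_2\neq y_0$, so that $\|w\|_1=2$.*

- *(Sufficient Condition) If they all satisfy (S), then $\mathcal M_{\rm MME}$ is $r$-robust at $x_0$.*
- *(Necessary Condition) If $\mathcal M_{\rm MME}$ is $r$-robust at $x_0$ and the top-two assumption holds, then they all satisfy (N).*

The proof, in Appendix A.2, needs no further calculus.

### 2.3 Comparison with Existing Proofs

**Comparison for WE.** Yang et al. combine a preliminary proposition with a two-sided bound on the minimum of $h$ over the ball, obtained from Taylor's formula with Lagrange remainder. That form of the remainder needs second derivatives, which Definition 3 does not provide. The descent lemma, as used by Entesari et al., removes this need. Both routes first bound $h$ by a quadratic in $d$ variables and then optimize over the ball. We bound the slope before integrating, so the quadratic model and the optimization both drop out.

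**Comparison for MME.** Yang et al. prove a max–min characterization through two lemmas, one with three cases and one with two. They then specialize to $N=2$ and apply Taylor expansion twice more. We replace the characterization and its lemmas by inequalities (4) and (5), and reuse the WE computation.

**Limits of the Simplification.** The earlier WE proof was already short, and we claim no new analytic inequality. Our two integrals are the computation underlying the descent lemma. Some such computation has to remain, because the case $d=N=1$, $C=2$ of Theorem 1 gives back that lemma with its sharp constant (Appendix A.3).

## 3 Max-Margin Ensemble beyond Two Base Models

Yang et al. (2022, Appendix B.1.1) leave $N>2$ open and expect conditions resembling those for WE. We obtain such conditions by pairing each base model with a convex combination of the others. Let

$$
W_i:=\Big\{w\in\mathbb R_{\ge0}^N:\ w_i=1,\ \sum_{k\ne i}w_k=1\Big\}.
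$$

**Theorem 3** (Conditions for MME with $N$ Base Models). *Let $N\ge2$ and let the base models be $\beta$-smooth, with $\mathcal M_{\rm MME}(x_0)=y_0$.*

- *(Sufficient Condition) If for every $i$ and $\mathbf y$ there is $w\in W_i$ such that $h_{w,\mathbf y}$ satisfies (S), then $\mathcal M_{\rm MME}$ is $r$-robust at $x_0$.*
- *(Necessary Condition) If $\mathcal M_{\rm MME}$ is $r$-robust at $x_0$ and the top-two assumption holds, then for every $i$ and $\mathbf y$ there is $w\in W_i$ such that $h_{w,\mathbf y}$ satisfies (N).*

The curvature term is $2\beta r$ for every $N$. When $N=2$ we have $W_i=\{(1,1)\}$, and the statement is Theorem 2. Appendix B gives the proof, and shows that simply adding all $N$ margins fails in both directions.

## 4 Conclusion

The gradient and confidence margin conditions of Yang et al. follow from two integrals of linear functions and, for MME, a comparison of margins with gaps. That comparison holds for any number of base models, which lets us remove the restriction to two.

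**Reproducibility Statement.** The appendix contains complete proofs and uses no result of Yang et al. Beyond elementary calculus, the only tool is the separating hyperplane theorem, which is needed only for Theorem 3.

---

Appendix A proves Theorems 1 and 2 and relates them to the descent lemma. Appendix B treats MME with more than two base models.

## A Proofs in Section 2

### A.1 Proof of the Robustness Conditions for WE

*Proof of Theorem 1.* Let $h$ be one of the combined margins, and put $g=\nabla h(x_0)$ and $B=\beta\|w\|_1$. Choose a unit vector $u$ with $\langle g,u\rangle=\|g\|$. Each margin is a difference of two coordinates, so $\beta$-smoothness gives

$$
\|\nabla h(x)-g\|\le 2B\|x-x_0\|. \tag{1}
$$

Hence, at distance $s$ from $x_0$, we have $\|\nabla h\|\le\|g\|+2Bs$ and $\langle\nabla h,u\rangle\ge\|g\|-2Bs$.

*(Sufficient Condition)* If $B=0$, each $w_jf_j$ is affine and bounded, hence constant, and so is the ensemble. Let $B>0$ and $x\in U$. Integrating along the segment from $x_0$ to $x$, which is shorter than $r$, and using (S),

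$$
h(x_0)-h(x)<\int_0^r(\|g\|+2Bs)\,ds=r\|g\|+Br^2\le h(x_0). \tag{2}
$$

So $h(x)>0$. As this holds for every $y\neq y_0$, the class $y_0$ has the strictly largest weighted score at $x$.

*(Necessary Condition)* Robustness gives $h\ge0$ on $U$, and by continuity $h(x_0-ru)\ge0$. Integrating along the segment to that point,

$$
h(x_0)\ge h(x_0)-h(x_0-ru)\ge\int_0^r(\|g\|-2Bs)\,ds=r\|g\|-Br^2. \tag{3}
$$

This is (N). ∎

*Remark.* The computation never uses that the labels $y_j$ coincide. For **every** combined margin, (2) shows that (S) implies $h>0$ on $U$ when $B>0$, and (3) shows that $h\ge0$ on $U$ implies (N).

### A.2 Proof of the Robustness Conditions for MME

*Proof of Theorem 2.* Fix $x\in U$. Let $c$ be the model selected at $x$, and put $a_j:=\min_{y\ne y_0}f_j^{y_0/y}(x)$. If $F_j(x)=y_0$, then $a_j=\gamma_j$. Otherwise $a_j\le-\gamma_j$, with equality when $y_0$ is the runner-up. Since $\gamma_c$ is the largest gap, for every $k$,

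$$
\mathcal M_{\rm MME}(x)\ne y_0\ \Longrightarrow\ a_c+a_k\le-\gamma_c+\gamma_k\le0, \tag{4}
$$

and, under the top-two assumption,

$$
\mathcal M_{\rm MME}(x)= y_0\ \Longrightarrow\ a_c+a_k\ge\gamma_c-\gamma_k\ge0. \tag{5}
$$

For $N=2$ and $k\ne c$, the sum $a_c+a_k=a_1+a_2$ is the smallest of the combined margins at $x$.

*(Sufficient Condition)* If $\beta=0$, both models are constant, and so is the ensemble. Otherwise (2) makes all the combined margins positive on $U$, and (4) rules out an error.

*(Necessary Condition)* By (5), all the combined margins are nonnegative on $U$, and (3) gives (N). ∎

### A.3 Further Discussion

The proofs above do not depend on this subsection.

**Unbounded scores.** Theorem 1 also holds for real-valued scores such as logits. Boundedness was used only when $B=0$. In that case (2) is still strict if $g\neq0$, while $h$ is a nonnegative constant if $g=0$. Under (S), each combined margin is therefore positive on $U$ or identically zero. The set of maximizing classes, and hence the prediction, is constant on $U$.

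**Theorem 1 contains the descent lemma.** A function $a$ with values in $[-1,1]$ defines the binary model $\big(\frac{1+a}2,\frac{1-a}2\big)$, whose margin for $y_0=1$ is $a$. Let $\psi$ have an $L$-Lipschitz gradient, with $L>0$. Fix a point $z$ and a unit vector $v$, and put

$$
\rho(t):=\psi(z+tv)-\psi(z)-t\langle\nabla\psi(z),v\rangle\qquad(|t|\le r).
$$

Extend $\rho$ to $\mathbb R$ by letting $\rho'$ return to zero with slope $\pm L$ and stay there. Then $\rho$ is bounded, $\rho'$ is $L$-Lipschitz, and $\rho(0)=\rho'(0)=0$.

For small $\eta>0$, each margin $a=\eta(Lr^2/2\pm\rho)$ defines an $(\eta L/2)$-smooth binary model. It predicts $y_0$ at $0$ and satisfies (S) there with equality. Theorem 1 and continuity give $a(r)\ge0$ for both signs. Thus $|\rho(r)|\le Lr^2/2$, which is the descent lemma.

## B Proofs in Section 3

*Proof of Theorem 3.* Inequalities (4) and (5) were derived without using $N=2$.

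*(Sufficient Condition)* As before, we may assume $\beta>0$. Suppose the ensemble errs at some $x\in U$, where it selects model $c$. Let $y_j$ attain the minimum defining $a_j$. By (4), every $w\in W_c$ has

$$
h_{w,\mathbf y}(x)=\sum_{k\ne c}w_k(a_c+a_k)\le0 .
$$

By (2), none of these combined margins satisfies (S). This contradicts the hypothesis for $i=c$.

*(Necessary Condition)* Fix $i$ and $\mathbf y$. For $k\ne i$, put $h_k:=f_i^{y_0/y_i}+f_k^{y_0/y_k}$. At each $x\in U$, some pair $\{i,k\}$ contains the selected model, and (5) gives $h_k(x)\ge0$ for that $k$. Integrating (1) with $B=2\beta$ shows that, on $U$,

$$
h_k(x)\le\ell_k(x):=h_k(x_0)+\langle\nabla h_k(x_0),x-x_0\rangle+2\beta r^2 .
$$

The $\ell_k$ are affine. Hence $K:=\{(\ell_k(x))_{k\ne i}:x\in U\}$ is convex, and it is disjoint from the open negative orthant $Q\subset\mathbb R^{N-1}$.

The separating hyperplane theorem states that, for disjoint nonempty convex sets $K,Q$ in a Euclidean space, there is $\lambda\neq0$ with $\langle\lambda,p\rangle\ge\langle\lambda,q\rangle$ for all $p\in K$ and $q\in Q$. Letting one coordinate of $q$ tend to $-\infty$ shows that $\lambda\ge0$. Letting $q\to0$ shows that $\sum_k\lambda_k\ell_k\ge0$ on $U$.

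Normalize so that $\sum_k\lambda_k=1$, and set $w_i=1$ and $w_k=\lambda_k$ for $k\neq i$. Then $w\in W_i$ and $h:=h_{w,\mathbf y}=\sum_k\lambda_kh_k$. Therefore

$$
0\le\inf_{x\in U}\sum_k\lambda_k\ell_k(x)=h(x_0)-r\|\nabla h(x_0)\|+2\beta r^2,
$$

which is (N). ∎

*Remark.* Replacing $W_i$ by the single vector $(1,\dots,1)$ breaks both directions, already for three binary models. We describe the models by their margins, as in Appendix A.3. The top-two assumption holds automatically.

- With constant margins $(0.6,-0.5,-0.5)$ and $\beta=0$, MME is correct everywhere. The sum of the margins is $-0.4$, which violates (N).
- Take $d=1$, $x_0=0$, $r=2$ and margins $\big(\frac12,\frac12,-\frac12+\frac1{20}\cos x\big)$, so that $\beta=\frac1{40}$. MME is correct at $0$, and the sum satisfies (S) because $0\le0.275-0.15$. Yet for $\pi/2<x<2$, the third model has the largest gap and is wrong.
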